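\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[2]{\left\lVert #1\right\rVert_{(#2)}}
\newcommand{\qn}[2]{\left\lVert\left[#1\right]\right\rVert_{(#2)}}
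\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\res}{res}

\title{Separating Reward from Risk Attitude\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive inverse reinforcement learning seeks both an expert's reward and its attitude to
risk. In a single environment the two cannot be separated, since every risk attitude is compatible
with every behavior. Earlier guarantees assume that one of them is known, treat one-stage decisions,
or use an unlimited supply of environments. We show that two environments suffice. Our expert is
entropy regularized, has an arbitrary bounded reward, and evaluates the future with an arbitrary
distortion risk measure. The first environment is arbitrary, and the second is obtained by rewiring
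a small random fraction of the actions. Suppose there are $n$ states, $m$ actions and boundedly many
successors per action, and that $m$ exceeds a constant. Then the two policies determine the reward,
up to a shift and an error of $O(1/(nm))$, on all but a small fraction of the state-action pairs. We
also bound the errors in the distortion and the discount factor, and treat general risk measures.
With $N$ demonstrations per state and a known discount factor, maximum likelihood has error
$O(\sqrt{m/N}+(nm)^{-1})$. For spectral risk measures with bounded spectrum, the second term improves
to $(nm)^{-2}$. Both rates are minimax optimal up to constants.
\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) infers a reward from the behavior of an expert in a Markov
decision process (MDP) \citep{ng2000}. It usually assumes that the expert maximizes an expected
return. People, however, weight outcomes differently from their probabilities \citep{tversky1992}, and
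controllers for safety-critical systems are often designed to do the same. Risk-sensitive IRL
therefore fits a reward and a risk measure together \citep{majumdar2017,singh2018,ratliff2020}.

This makes the inverse problem more ambiguous. A driver who avoids a shortcut may dislike the road, or
may give extra weight to a small chance of a long delay. The two explanations fit the same
demonstrations, but they call for different decisions once the road has become reliable. This is an
instance of the obstacle described by \citet{armstrong2018}: behavior does not decompose uniquely into
a reward and a planner. So we ask: \emph{Can an unknown reward be separated from an unknown,
nonparametric risk attitude by observing the expert in a bounded number of environments?}

For a risk-neutral, entropy-regularized expert, one environment determines the reward up to a linear
subspace, and a second environment can remove this ambiguity \citep{cao2021,rolland2022}. An unknown
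risk attitude adds an infinite-dimensional parameter. It also interacts with the unknown value
function, because the weight of an outcome depends on its rank. To our knowledge, no recovery
guarantee from a bounded number of environments was known in this setting.

\paragraph{Contributions} We answer the question for entropy-regularized experts and determine the
optimal accuracy.
\begin{itemize}
\item We show that the rank condition for risk-neutral experts does not separate reward from risk
(Example~\ref{ex}).
\item We prove that an arbitrary environment with enough actions, together with a random rewiring of
it, determines the reward on most state-action pairs (Theorem~\ref{thm:main}). The guarantee is
uniform over bounded rewards and over all distortions, including discontinuous ones. Its stability
constant does not depend on the size of the MDP.
\item We extend the result to an unknown discount factor (Theorem~\ref{thm:discount}) and, at any
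fixed accuracy, to general risk measures (Theorem~\ref{thm:general}).
\item We bound the error of maximum likelihood (Theorem~\ref{thm:mle}) and prove a matching lower
bound (Theorem~\ref{thm:lower}). In particular, exact identification fails, and we find the order of
the ambiguity that remains.
\end{itemize}

\section{Background}
\paragraph{Notation}
The state and action spaces $\Scal$ and $\Acal$ have sizes $n,m\ge2$. We write $z=(s,a)$ for an
element of $\Zcal=\Scal\times\Acal$ and set $Z=nm$. A transition law $P$ has rows
$P_z\in\Delta_\Scal$, where $\Delta$ denotes a probability simplex. For $v\in\R^\Scal$, let
$\osc v=\max v-\min v$ and $(Ev)(s,a)=v(s)$. For a vector $x$ with finite index set $I$, we define the
trimmed norm and its version modulo constants by
\[
\tn{x}{\alpha}=\min\{t\ge0:\ |x_i|>t\text{ for at most }\alpha|I|\text{ indices}\},
\qquad \qn{x}{\alpha}=\min_{c\in\R}\tn{x-c}{\alpha}.
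\]
Both are absolutely homogeneous, nonincreasing in $\alpha$, and unchanged by applying $E$. Both obey a
triangle inequality of the form $\tn{x+y}{\alpha+\alpha'}\le\tn{x}{\alpha}+\tn{y}{\alpha'}$.

\paragraph{Risk measures}
A \emph{risk measure} assigns a sure value $\rho(v;q)$ to the lottery that pays $v(s)$ with
probability $q(s)$. We require that it depends only on the entries of $v$ on the support of $q$, is
nondecreasing in $v$, and satisfies $\rho(0;q)=0$ and $\rho(v+c;q)=\rho(v;q)+c$. It then lies between
the smallest and largest of these entries and is $1$-Lipschitz in them for the maximum norm.

A \emph{distortion} is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines
the positively homogeneous risk measure \citep{yaari1987}
\begin{equation}\label{eq:choquet}
\rho_g(v;q)=\min v+\int_{\min v}^{\max v}g\big(q\{v>t\}\big)\,dt .
\end{equation}
Hence $|\rho_g(v;q)-\rho_h(v;q)|\le\|g-h\|_\infty\osc v$. If $q=\sum_{l=1}^bp_l\delta_{x_l}$ with
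$v(x_1)\ge\dots\ge v(x_b)$, where ties and repeated states are allowed, then
\begin{equation}\label{eq:sorted}
\rho_g(v;q)=\sum_{l=1}^b\big(g(p_1+\dots+p_l)-g(p_1+\dots+p_{l-1})\big)\,v(x_l).
\end{equation}
We write $\Gcal_1$ for the class of all distortions. It covers the expectation, quantiles and
probability weighting. We write $\Gcal_2$ for the convex $L$-Lipschitz distortions. These give the
spectral risk measures with spectrum bounded by $L$ \citep{acerbi2002}, such as the conditional value
at risk (CVaR), for which $g(t)=\max\{0,1-L(1-t)\}$.

\paragraph{Risk-sensitive MDPs}
Fix $R>0$ and $\bar\gamma<1$. An \emph{expert} is a triple $\theta=(r,\gamma,g)$ consisting of a reward
$r\in[-R,R]^\Zcal$, a discount factor $\gamma\in(0,\bar\gamma]$ and a distortion. It evaluates risk
recursively \citep{ruszczynski2010} and is entropy regularized \citep{ziebart2010}, with the
temperature absorbed into the scale of $r$. Under $P$, its value function and policy satisfy
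\begin{equation}\label{eq:bellman}
Q(z)=r(z)+\gamma\rho_g(V;P_z),\qquad V(s)=\log\sum_ae^{Q(s,a)},\qquad\pi(a|s)=e^{Q(s,a)-V(s)}.
\end{equation}
The associated Bellman operator $T$ is monotone and satisfies $T(v+c)=Tv+\gamma c$. It is therefore a
$\gamma$-contraction for both $\|\cdot\|_\infty$ and $\osc$, and \eqref{eq:bellman} has a unique
solution. Set $D=2R/(1-\bar\gamma)$. Since $\osc V\le\osc Q\le\osc r+\gamma\osc V$, we have
\begin{equation}\label{eq:osc}
\osc V\le\osc Q\le\frac{\osc r}{1-\gamma}\le D,\qquad\pi(a|s)\ge\frac{e^{-D}}{m}.
\end{equation}
These facts hold for any risk measure in place of $\rho_g$.

\paragraph{Reward ambiguity}
Rearranging \eqref{eq:bellman} gives
\begin{equation}\label{eq:invert}
r(z)=\log\pi(a|s)+V(s)-\gamma\rho_g(V;P_z).
\end{equation}
Conversely, for any positive policy $\pi$ and any $(V,\gamma,g)$, this formula defines a reward whose
policy is $\pi$. Apart from the bound on $r$, one environment thus says nothing about $\gamma$ or $g$.
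Adding a constant to $r$ never changes the policy, so we compare rewards modulo constants.

\section{Identifiability}
We first describe the environments and review earlier results. We then state two lemmas and the
guarantees that follow from them.

\subsection{Problem formulation}
We observe the same expert under two known transition laws $P^0$ and $P^1$. Its value functions and
policies are $V^k$ and $\pi^k$ for $k=0,1$. We model the difference between the laws as follows.

\begin{definition}[Rewiring]\label{def:rewire}
Fix a base transition law, a rate $\tau\in(0,1]$, an integer $b\ge1$, and arbitrary probability vectors
$p_z=(p_{z,1},\dots,p_{z,b})$ for $z\in\Zcal$. For $x\in\Scal^b$, let
$q_{z,x}=\sum_lp_{z,l}\delta_{x_l}$. Draw $I_z\sim\mathrm{Bernoulli}(\tau)$ and $X_z$ uniformly from
$\Scal^b$, all independently. The \emph{$(\tau,b)$-rewiring} of the base law replaces row $z$ by
$q_{z,X_z}$ whenever $I_z=1$.
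\end{definition}

\begin{assumption}\label{ass}
The law $P^0$ is fixed, and each of its rows has at most $d$ successors, where $d\ge\max\{b,2\}$. The law
$P^1$ is a $(\tau,b)$-rewiring of a fixed base law.
\end{assumption}

The base law may be $P^0$ itself, and $d=n$ is allowed. For $\tau=1$, rewiring produces sparse random
MDPs, similar to those of \citet{archibald1995}. We impose nothing on the vectors $p_z$. In particular,
the environments need not offer riskless or nearly riskless actions.

Let $\tilde\theta=(\tilde r,\tilde\gamma,\tilde g)$ be a competing explanation, and mark its quantities
with a tilde. We measure the difference in behavior by
\[
\xi_\beta=\max_{k=0,1}\tn{\ell^k}{\beta},\qquad\ell^k=\log\tilde\pi^k-\log\pi^k .
\]
Our goal is to bound $\qn{\tilde r-r}{\alpha}$ in terms of $\xi_\beta$, for a prescribed fraction $\alpha$.

\begin{remark}
Suppose $\qn{\tilde r-r}{\alpha}\le\varepsilon$. Then there is a constant $c$ such that
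$|\langle\mu,\tilde r-r\rangle-c|\le\varepsilon+4R\Lambda\alpha$ for every distribution
$\mu\le\Lambda/Z$ on $\Zcal$. Hence $\tilde r$ can be used in any new environment to compare the
expected returns of policies whose occupancy measures are spread out.
\end{remark}

\subsection{Related work}
For risk-neutral experts, \eqref{eq:invert} determines the reward up to the subspace
$\ima(E-\gamma P)$ of potential shaping transformations \citep{ng1999}. Two environments identify the
reward up to a constant exactly when
\begin{equation}\label{eq:rank}
\ima(E-\gamma P^0)\cap\ima(E-\gamma P^1)=\{\text{constants}\},
\end{equation}
which is a rank condition \citep{cao2021,rolland2022}. \citet{schlaginhaufen2024} make this
quantitative. They show that a reward error close to both subspaces is close to a constant, with a
factor governed by the second principal angle between the subspaces. Variation in transitions also
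restricts the discount factor of a risk-neutral agent \citep{abbring2020}.

For risk-sensitive experts, \citet{majumdar2017} and \citet{singh2018} fit a cost and a coherent risk
measure, and prove consistency for one-stage decisions with a known cost. \citet{ratliff2020} give a
gradient method for parametric models. \citet{lazzati2024} learn a utility of the return when the
reward is known. They show that one MDP leaves the utility ambiguous, while the optimal policies in all
MDPs determine it. Closest to our problem, \citet{cheng2023} treat an unknown cost and spectral risk
measure through a sequence of questions. They obtain rates for one-stage decisions, and qualitative
identifiability for the discounted infinite-horizon problem. The consistency and identifiability
results above concern exactly optimal choices. Our expert is regularized, so our theorems do not
contain them.

\paragraph{Limitations}
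None of these results recovers both reward and risk attitude from a bounded number of environments.
The next example shows that \eqref{eq:rank} does not suffice, even with exact policies.

\begin{example}\label{ex}
Take $\Scal=\{1,\dots,n\}$ and three actions. Action 1 stays in place. Action 2 stays in place under
$P^0$ and moves to state 1 under $P^1$. Action 3 moves to state 1 with probability $c_k$ under $P^k$ and
to state 2 otherwise, where $c_0=1/3$ and $c_1=2/3$. The expert is risk neutral, with $\gamma=1/3$ and
$r(s,a)=\ind\{s=1\}$. We show in Appendix~\ref{app:ex} that \eqref{eq:rank} holds. Nevertheless, for a
suitable distortion, the reward $\tilde r=r-\frac1{18}\ind\{a=3\}$ gives the same policies in both
environments. It is wrong on a third of all pairs, however large $n$ is.
\end{example}

\subsection{Theoretical insights}
\paragraph{Eliminating the reward}
For two experts, define
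\[
u^k=\tilde V^k-V^k,\qquad f^k(q)=\tilde\gamma\rho_{\tilde g}(\tilde V^k;q)-\gamma\rho_g(V^k;q).
\]
By \eqref{eq:invert}, $(\tilde r-r)(z)=\ell^k(z)+u^k(s)-f^k(P^k_z)$ for both $k$. As in
\citet{schlaginhaufen2024}, the reward error is thus close to two ambiguity sets, and we must show that
these sets approach each other only near the constants. Here the sets are nonlinear, so principal
angles are not available. Setting $y_z=f^0(P^0_z)+u^1(s)-u^0(s)$, we obtain
\begin{align}
f^1(P^1_z)-y_z&=\ell^1(z)-\ell^0(z),\label{eq:elim}\\
(\tilde r-r)(z)&=\ell^0(z)-y_z+u^1(s).\label{eq:reward}
\end{align}
The reward, which has $Z$ free entries, does not appear in \eqref{eq:elim}. The left-hand side is
described by $5n$ numbers and two distortions.

\paragraph{From observed to unobserved successors}
We say that a distortion has \emph{$B$ pieces} if $[0,1]$ can be partitioned into at most $B$ intervals,
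possibly single points, on each of which it is affine. A distortion is
\emph{$(B,\omega)$-approximable} if it is within $\omega$ of such a distortion in the supremum norm.

\begin{proposition}\label{prop:approx}
Let $B\ge2$. Every $g\in\Gcal_1$ is $(B,2/B)$-approximable, and every $g\in\Gcal_2$ is
$(B,9L/B^2)$-approximable.
\end{proposition}

Even when $B$ is a small constant times $Z$, the unknowns in \eqref{eq:elim} are too few to fit the random
successors by accident. The equation must then also hold, approximately, for most successors that were
not drawn.

\begin{lemma}\label{lem:general}
For every $\beta\in(0,1)$ there is a constant $C$ with the following property. Let Assumption~\ref{ass}
hold, let $m\ge C\log d$, and set $B=\lfloor Z/(C\log d)\rfloor$. With probability at least $1-e^{-Z/C}$,
the following holds for all $\kappa>0$, all $\omega\ge0$, and all experts $\theta,\tilde\theta$ with
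$(B,\omega)$-approximable distortions. All but $3\beta Z/(\tau\kappa)$ pairs $z$ satisfy
\begin{equation}\label{eq:typical}
\Pr_{x\sim\mathrm{Unif}(\Scal^b)}\Big(|f^1(q_{z,x})-y_z|>2\xi_\beta+8D\omega\Big)\le\kappa .
\end{equation}
\end{lemma}

The count is over all pairs, including those that were not rewired. Because the lemma is uniform over
experts, the dependence of the value functions on $P^1$ causes no difficulty.

\paragraph{Rigidity}
The second lemma shows that a change in the distortion cannot hide a change in the values.

\begin{lemma}\label{lem:rigid}
Let $\alpha\in(0,1/2)$ and $\kappa=\frac12\big(\alpha/(72b^2)\big)^b$. Fix a probability vector
$(p_1,\dots,p_b)$ and write $q_x=\sum_lp_l\delta_{x_l}$. Let $g,\tilde g$ be distortions,
$v,\tilde v\in\R^\Scal$, and $y\in\R$. Suppose that
\begin{equation}\label{eq:rigid}
|\rho_{\tilde g}(\tilde v;q_x)-\rho_g(v;q_x)-y|\le\varepsilon
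\end{equation}
for all but a fraction $\kappa$ of the tuples $x\in\Scal^b$. Then
\[
\text{a)}\ \ \tn{\tilde v-v-y}{\alpha/8}\le2b\varepsilon,\qquad
\text{b)}\ \ |\tilde g(p_1)-g(p_1)|\cdot\qn{v}{\alpha}\le(2b+1)\varepsilon .
\]
\end{lemma}

Part a) would be immediate if \eqref{eq:rigid} held on the riskless tuples $(s,\dots,s)$. For $b\ge2$
and large $n$, however, all of them may be exceptions. Instead, we find a short sequence of states
along which both $v$ and $\tilde v$ are monotone. On such a sequence both risk measures are additive,
which lets us reconstruct their values on a riskless tuple. The same additivity on ordered outcomes
underlies the tradeoff method of \citet{wakker1996}. The proofs of Proposition~\ref{prop:approx} and of
both lemmas are in Appendix~\ref{app:lemmas}.

\subsection{Sufficient conditions for identifiability}
Combining the two lemmas gives our main result.

\begin{theorem}\label{thm:main}
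For all $b\ge1$, $\tau\in(0,1]$ and $\alpha\in(0,1/2)$ there are constants $\beta,C>0$ with the following
property. Let Assumption~\ref{ass} hold, let $m\ge C\log d$, and set $B=\lfloor nm/(C\log d)\rfloor$.
With probability at least $1-e^{-nm/C}$, for every $\omega\ge0$, all experts $\theta,\tilde\theta$ with
$\tilde\gamma=\gamma$ and $(B,\omega)$-approximable distortions satisfy
\begin{align}
\qn{\tilde r-r}{\alpha}&\le\frac{50b}{\gamma}\,(\xi_\beta+D\omega),\label{eq:main-r}\\
\tn{\big(\tilde g(p_{z,1})-g(p_{z,1})\big)_{z\in\Zcal}}{\alpha}\cdot\qn{V^1}{\alpha}
&\le\frac{24b}{\gamma}\,(\xi_\beta+D\omega).\label{eq:main-g}
\end{align}
\end{theorem}

\begin{proof}[Sketch of proof]
By Lemma~\ref{lem:general}, for most $z$ the function $x\mapsto f^1(q_{z,x})$ is usually close to $y_z$.
By Lemma~\ref{lem:rigid}, $\gamma u^1$ is then close to $y_z$ on most states. Since $u^1$ does not depend
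on $z$, both $u^1$ and $y$ are nearly constant. Equation~\eqref{eq:reward} now gives \eqref{eq:main-r}.
The full proof is in Appendix~\ref{app:main}.
\end{proof}

When the policies agree, we have $\xi_\beta=0$. Proposition~\ref{prop:approx} then gives a reward error of
order $\log d/(nm)$ over all distortions, and of order $(\log d/(nm))^2$ over $\Gcal_2$. Mixtures of at
most $B-1$ CVaRs with unknown weights and levels have $\omega=0$, so within this class the reward is
recovered exactly outside the exceptional fraction. The factor $\qn{V^1}{\alpha}$ in \eqref{eq:main-g}
reflects that a lottery between states of equal value reveals nothing about risk.

\begin{remark}
An exceptional set is unavoidable. Modify Example~\ref{ex} so that a single pair is a lottery and all
other pairs, of which there may be any number, are deterministic. A $(\tau,1)$-rewiring spares this
pair with probability $1-\tau$. The same construction then changes its reward by $1/18$ without
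changing either policy.
\end{remark}

\paragraph{Unknown discount factor}
If both environments are rewired, the discount factor can be learned as well.

\begin{theorem}\label{thm:discount}
Let $P^0,P^1$ be independent $(\tau,b)$-rewirings of base laws with at most $d\ge\max\{b,2\}$ successors
per row. Let $\alpha,\beta,C,B$ be as in Theorem~\ref{thm:main}, and let $m\ge C\log d$. With probability
at least $1-2e^{-nm/C}$, all experts $\theta,\tilde\theta$ with $(B,\omega)$-approximable distortions
satisfy \eqref{eq:main-g} and
\begin{align*}
|\tilde\gamma-\gamma|\cdot\qn{V^0-V^1}{\alpha}&\le100b\,(\xi_\beta+D\omega),\\
\qn{\tilde r-r}{\alpha}&\le\big(50b\,(\xi_\beta+D\omega)+D|\tilde\gamma-\gamma|\big)/\tilde\gamma .
\end{align*}
\end{theorem}

Some dependence on $V^0-V^1$ is necessary. If this difference is constant, then \eqref{eq:invert} shows
that any $\tilde\gamma$, together with $g$ and the reward $r+(\gamma/\tilde\gamma-1)EV^0$, reproduces
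both policies.

\paragraph{General risk measures}
At a fixed accuracy, the structure of distortions is not needed. Let $\Fcal$ be any class of risk
measures. Let $\Ncal(\eta)$ be the least number of functions needed to approximate every
$\rho\in\Fcal$ within $\eta$, uniformly over $v\in[0,D]^\Scal$ and $q\in\Delta_\Scal$.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, and fix $\gamma$, $\eta>0$ and $\alpha\in(0,1/2)$. There are $\beta,C>0$,
depending only on $b,\tau,\alpha$ and $D/\eta$, such that the following holds with probability at least
$1-e^{-nm/C}$ whenever $nm\ge C(n+\log\Ncal(\eta))$. Any two experts with discount factor $\gamma$, risk
measures in $\Fcal$, and $\xi_\beta\le\eta$ satisfy $\qn{\tilde r-r}{\alpha}\le61\eta/\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. For instance, let $\Fcal$ consist of all risk measures that
depend only on the law of the payoff and are $L$-Lipschitz for the $1$-Wasserstein distance between
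laws on $[0,D]$. For suitable $L$, this includes entropic risk with a bounded parameter. These laws form
a compact space, so by the Arzel\`a--Ascoli theorem $\Ncal(\eta)$ is bounded independently of $n$ and
$m$. A constant number of actions then suffices for every $P^0$.

\section{Estimation}
We now turn to finite data, with $\gamma$ known. In each environment and state we observe $N$
independent actions, with empirical distribution $\hat\pi^k(\cdot|s)$. Let $\Theta_j$ be the set of
experts with discount factor $\gamma$ and $g\in\Gcal_j$. Maximizing the likelihood is the same as
minimizing
\[
\Lcal(\tilde\theta)=\frac1n\sum_{k=0}^1\sum_{s\in\Scal}
\KL\big(\hat\pi^k(\cdot|s)\,\big\|\,\tilde\pi^k(\cdot|s)\big).
\]
Let $\hat r$ be the reward of any $\hat\theta\in\Theta_j$ with
$\Lcal(\hat\theta)\le\inf_{\Theta_j}\Lcal+1/N$.

\begin{theorem}\label{thm:mle}
Under the conditions and on the event of Theorem~\ref{thm:main}, for $j=1,2$,
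\[
\sup_{\theta\in\Theta_j}\E\qn{\hat r-r}{\alpha}
\le\frac{C'}{\gamma}\left(e^{D/2}\sqrt{\frac mN}+D\Big(\frac{\log d}{nm}\Big)^j\right).
\]
The expectation is over the demonstrations, and $C'$ depends only on $b,\tau,\alpha$ and, for $j=2$, on $L$.
\end{theorem}

Both terms are necessary, even when all successors and all transition probabilities are random.

\begin{theorem}\label{thm:lower}
Let $P^0,P^1$ be independent $(1,2)$-rewirings with $p^k_z=(U^k_z,1-U^k_z)$, where the $U^k_z$ are
independent and uniform on $[0,1]$. Let $R\ge1$, $L\ge2$ and $\alpha\le1/25$. There are $c,C>0$,
depending only on $\gamma$, such that the following holds with probability at least $3/4$ whenever
$N\ge m\ge C\log n$. For $j=1,2$, every estimator $\hat r$ satisfies
\[
\sup_{\theta\in\Theta_j}\E\qn{\hat r-r}{\alpha}\ge c\left(\sqrt{\frac mN}+\frac1{(nm)^j}\right).
\]
For $\gamma\le1/3$, the condition $N\ge m\ge C$ suffices.
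\end{theorem}

The proofs are in Appendices~\ref{app:mle} and~\ref{app:lower}. Conditionally on $P^0$ and the $U^k_z$,
these environments satisfy Assumption~\ref{ass} with $b=d=2$. The minimax rate is therefore
$\sqrt{m/N}+(nm)^{-j}$, with no logarithmic gap. The first term is present even if the distortion is
known. So an entirely unknown distortion costs only a constant factor until $N$ reaches order $n^2m^3$.
Beyond that point, more demonstrations do not improve the rate.

\section{Conclusion}
\paragraph{Summary}
Two environments separate an unknown reward from a nonparametric risk attitude, provided a small
fraction of the actions in one of them have random successors. For distortion risk measures, we
determined the order of the remaining ambiguity and showed that maximum likelihood is minimax optimal.
We also gave guarantees for the distortion, the discount factor and general risk measures.

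\paragraph{Limitations and future work}
Our results are statistical. The likelihood is not concave, and we do not give a polynomial-time
method for maximizing it. The required number of actions is polynomial in $1/\tau$ and $1/\alpha$ for
fixed $b$, but it is large and grows as $(b/\alpha)^{O(b)}$. We do not know the smallest number that
suffices. Our lower bound concerns the reward with a known discount factor, and we make no optimality
claim for the other bounds. Finally, we assume known transition laws and a known form of
regularization.

\appendix

\section{Technical lemmas}\label{app:lemmas}
Besides standard concentration and information inequalities, we use two classical results.

\begin{theorem}[\citealp{warren1968,goldberg1995}]\label{thm:warren}
For $M\ge k$, any $M$ real polynomials of degree at most two in $k$ variables realize at most
$(16eM/k)^k$ sign patterns in $\{-,0,+\}^M$.
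\end{theorem}

\begin{theorem}[\citealp{erdos1935}]\label{thm:es}
Any sequence of more than $(k-1)^2$ real numbers has a weakly monotone subsequence of length $k$.
\end{theorem}

\subsection{Approximation of distortions}
\begin{proof}[Proof of Proposition~\ref{prop:approx}]
For $g\in\Gcal_1$, let $J=B-1$. The distortion $\lfloor Jg\rfloor/J$ has at most $B$ level sets, each an
interval, and is within $1/J\le2/B$ of $g$.

For $g\in\Gcal_2$, let $J=\lfloor B/2\rfloor\ge B/3$. For $i=1,\dots,J-1$, place one knot at $i/J$ and one
where the slope of $g$ first reaches $iL/J$, if it does. This gives at most $2J\le B$ intervals. Each has
length at most $1/J$, and the slope varies by at most $L/J$ in its interior. Linear interpolation
between the knots therefore has error at most $L/J^2\le9L/B^2$.
\end{proof}

\subsection{Uniform deviations}
A \emph{test} is a map $\chi:\Zcal\times\Scal^b\to\{0,1\}$. A family of tests has \emph{at most $\Pi$
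patterns} if, for every choice of $(x_z)_{z\in\Zcal}$, it produces at most $\Pi$ vectors
$(\chi(z,x_z))_{z\in\Zcal}$.

\begin{lemma}\label{lem:dev}
Fix a family of tests with at most $\Pi$ patterns, where $\log\Pi\le\beta^2Z/32$. With probability at
least $1-e^{-\beta^2Z/2}$, the following holds for every test in the family and every $\kappa>0$. If
$\sum_zI_z\chi(z,X_z)\le2\beta Z$, then $\E_x\chi(z,x)\le\kappa$ for all but $3\beta Z/(\tau\kappa)$
pairs $z$, where $x$ is uniform on $\Scal^b$.
\end{lemma}

\begin{proof}
Let $\Phi=\sup_\chi\frac1Z\sum_z\big(\tau\E_x\chi(z,x)-I_z\chi(z,X_z)\big)$. For each $\chi$, the
summands are independent and centered. Symmetrization and the maximal inequality for finitely many
Rademacher sums give $\E\Phi\le2\sqrt{2\log\Pi/Z}\le\beta/2$. Changing one pair $(I_z,X_z)$ changes
$\Phi$ by at most $1/Z$, so the bounded differences inequality gives
$\Pr(\Phi>\beta)\le e^{-\beta^2Z/2}$. These tools require independence but not identical distributions
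\citep{boucheron2013}. When $\Phi\le\beta$, the hypothesis implies
$\sum_z\E_x\chi(z,x)\le3\beta Z/\tau$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
For $w^0,\tilde w^0,w^1,\tilde w^1,u\in\R^\Scal$ and distortions $h,\tilde h$ with $B$ pieces, let
\[
\res(z,x)=\rho_{\tilde h}(\tilde w^1;q_{z,x})-\rho_h(w^1;q_{z,x})
-\rho_{\tilde h}(\tilde w^0;P^0_z)+\rho_h(w^0;P^0_z)-u(s).
\]
Consider all tests $\chi=\ind\{|\res|>t\}$ with $t\in\R$. This family does not depend on the random
variables $(I_z,X_z)$. We take $C$ large enough that $m\ge10$ and $B\le Z/10$. Note that $B\ge n\ge2$.

\emph{Step 1: Counting patterns.} Fix $(x_z)_z$. We partition the parameters in three stages.

First, fix the order of each of $w^0,\tilde w^0,w^1,\tilde w^1$ on the successors of every row where it is
evaluated, breaking ties by index. For each vector, this is determined by the signs of $Zd^2$ linear
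functions of $n$ variables. By Theorem~\ref{thm:warren}, there are at most $(16emd^2)^{4n}$
possibilities in total.

Second, given these orders, \eqref{eq:sorted} evaluates each of $h$ and $\tilde h$ at no more than $2Zd$
fixed nonzero points. Assigning these points to $B$ consecutive pieces can be done in at most
$\binom{2Zd+B}{B}\le(3eZd/B)^B$ ways for each distortion.

Third, given the orders and assignments, each $\res(z,x_z)\pm t$ is a polynomial of degree at most two.
Its variables are the entries of the five vectors, the slopes and intercepts of the pieces, and $t$.
There are $k=5n+4B+1\le Z$ variables and $2Z$ polynomials, so Theorem~\ref{thm:warren} gives at most
$(32eZ/k)^k$ patterns.

Multiplying the three counts and using $\max\{n,B\}\le k\le6n+4B$, we find an absolute constant $C_0$
such that
\[
\frac{\log\Pi}{Z}\le C_0\left(\frac{\log(md)}{m}+\frac BZ\log\frac{Zd}{B}\right).
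\]
Both $1/m$ and $B/Z$ are at most $1/(C\log d)$, so the right-hand side is $O(\log C/C)$ uniformly over
$d\ge2$. Choose $C\ge2/\beta^2$ so that it is at most $\beta^2/32$. The conclusion of
Lemma~\ref{lem:dev} then holds with probability at least $1-e^{-Z/C}$.

\emph{Step 2: Choosing the test.} Given $\theta$ and $\tilde\theta$, take $w^k=\gamma V^k$,
$\tilde w^k=\tilde\gamma\tilde V^k$ and $u=u^1-u^0$. Let $h,\tilde h$ approximate $g,\tilde g$ within
$\omega$, and set $t=2\xi_\beta+4D\omega$. By positive homogeneity, \eqref{eq:choquet} and
\eqref{eq:osc},
\begin{equation}\label{eq:res}
\big|\res(z,x)-\big(f^1(q_{z,x})-y_z\big)\big|\le4D\omega\qquad\text{for all }z,x.
\end{equation}
By \eqref{eq:elim}, the test fires at a rewired pair only if $|\ell^0(z)|$ or $|\ell^1(z)|$ exceeds
$\xi_\beta$. This happens for at most $2\beta Z$ pairs. Lemma~\ref{lem:dev} and a second use of
\eqref{eq:res} give \eqref{eq:typical}.
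\end{proof}

\subsection{Rigidity}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We will use the following observation twice. Suppose the entries of a tuple are independent, each with
density at most $8/\alpha$ relative to the uniform distribution on $\Scal$. Then the tuple violates
\eqref{eq:rigid} with probability at most
\begin{equation}\label{eq:density}
\kappa(8/\alpha)^b=\tfrac12(9b^2)^{-b}.
\end{equation}

\emph{Part a):} Let $S^*=\{s:|\tilde v(s)-v(s)-y|>2b\varepsilon\}$, and suppose that $|S^*|>\alpha n/8$.
Draw a list of $9b^2$ states independently and uniformly from $S^*$. There are at most $(9b^2)^b$ ordered
$b$-tuples of distinct positions in the list. By \eqref{eq:density} and a union bound, we can fix a list
for which all of them satisfy \eqref{eq:rigid}.

Sort the list so that $v$ is nonincreasing. Since $9b^2>(3b-3)^2$, Theorem~\ref{thm:es} gives a
subsequence $s_1,\dots,s_{3b-2}$ along which $\tilde v$ is monotone. Apply \eqref{eq:sorted} to $v$ and
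$\tilde v$, in reverse order for $\tilde v$ if necessary. We obtain weights $a_l$ and $\tilde a_l$, each
summing to one, such that for all $i_1<\dots<i_b$,
\begin{equation}\label{eq:additive}
\Big|\sum_{l=1}^b\phi_l(i_l)-y\Big|\le\varepsilon,
\qquad\text{where }\phi_l(i)=\tilde a_l\tilde v(s_i)-a_lv(s_i).
\end{equation}
The weights do not depend on the indices $i_1,\dots,i_b$.

The middle block $M=\{b,\dots,2b-1\}$ has $b-1$ indices on each side. Given $l$, fix $l-1$ indices
before $M$ and $b-l$ indices after it, and let $i_l$ range over $M$. Then \eqref{eq:additive} shows that
$|\phi_l(i)-\phi_l(i')|\le2\varepsilon$ for all $i,i'\in M$. Now apply \eqref{eq:additive} to the indices
$(b,\dots,2b-1)$, and replace each of the last $b-1$ indices by $b$. Because the weights sum to one,
\[
|\tilde v(s_b)-v(s_b)-y|=\Big|\sum_{l=1}^b\phi_l(b)-y\Big|\le\varepsilon+2(b-1)\varepsilon .
\]
This contradicts $s_b\in S^*$.

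\emph{Part b):} Rank the states by increasing $v$. For $t\in(0,1]$, let $\sigma(t)$ be the state of rank
$\lceil tn\rceil$. The interval from $v(\sigma(\alpha/2))$ to $v(\sigma(1-\alpha/4))$ contains all but a
fraction $3\alpha/4$ of the entries of $v$, so its length is at least $2\qn{v}{\alpha}$.

From each of the intervals $(0,\alpha/4]$, $(\alpha/4,\alpha/2]$ and $(1-\alpha/4,1]$, remove the points
$t$ with $\sigma(t)\in S^*$. By part a), each retains length at least $\alpha/8$. Sampling $t$ uniformly
from what remains and applying $\sigma$, draw $x_2,\dots,x_b$ from the first interval, $x_1'$ from the
second and $x_1$ from the third, all independently. By \eqref{eq:density}, there is an outcome for which
both $x=(x_1,x_2,\dots,x_b)$ and $x'=(x_1',x_2,\dots,x_b)$ satisfy \eqref{eq:rigid}.

All these states lie outside $S^*$. Replacing $\tilde v$ by $v+y$ therefore gives
\[
|\rho_{\tilde g}(v;q)-\rho_g(v;q)|\le(2b+1)\varepsilon\qquad\text{for }q\in\{q_x,q_{x'}\}.
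\]
In both tuples the first entry has the largest value of $v$, and the other entries agree. Subtracting
and using \eqref{eq:sorted}, we get
\[
|\tilde g(p_1)-g(p_1)|\,\big(v(x_1)-v(x_1')\big)\le2(2b+1)\varepsilon .
\]
The claim follows from $v(x_1)-v(x_1')\ge2\qn{v}{\alpha}$.
\end{proof}

\section{Proof of the claims in Example~\ref{ex}}\label{app:ex}
Suppose $(E-\gamma P^0)v^0=(E-\gamma P^1)v^1$. Action 1 gives $v^0=v^1$, and action 2 then gives
$v^0(s)=v^0(1)$ for all $s$. This proves \eqref{eq:rank}.

Next, consider any transition law and distortion, any $\gamma\le1/3$, and $r(s,a)=\ind\{s\in S_+\}$ for a
set $S_+$ of states. By \eqref{eq:bellman}, $V(s)-\ind\{s\in S_+\}-\log m$ lies between $\gamma\min V$
and $\gamma\max V$. Together with \eqref{eq:osc}, this gives
\begin{equation}\label{eq:gap}
V(s)-V(s')\ge1-\frac{\gamma}{1-\gamma}\ge\frac12\qquad\text{for }s\in S_+,\ s'\notin S_+.
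\end{equation}
In the example, it follows that $G_k=V^k(1)-V^k(2)\ge1/2$. The values $\tilde g(c_k)=c_k+1/(6G_k)$ satisfy
$\tilde g(1/3)\le2/3\le\tilde g(2/3)\le1$, so they extend to a distortion. Replacing the expectation by
$\rho_{\tilde g}$ raises the discounted value of action 3 by $\gamma/6=1/18$ in both environments and
leaves deterministic actions unchanged. The change in the reward cancels this, so the same $Q^k$ and
$V^k$ solve \eqref{eq:bellman}. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:discount}}\label{app:main}
Take $\kappa$ from Lemma~\ref{lem:rigid}, set $\beta=\tau\kappa\alpha/48$, and take $C$ from
Lemma~\ref{lem:general}. We work on the event of that lemma, and do not yet assume
$\tilde\gamma=\gamma$. Write $\varepsilon=\xi_\beta+D\omega$.

Call $z$ \emph{typical} if it satisfies \eqref{eq:typical}. All but $\alpha Z/16$ pairs are typical. For
each typical $z$, apply Lemma~\ref{lem:rigid} with $v=\gamma V^1$, $\tilde v=\tilde\gamma\tilde V^1$,
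$p=p_z$, $y=y_z$ and tolerance $8\varepsilon$. Part b) gives \eqref{eq:main-g}, since $8(2b+1)\le24b$.
Part a) gives
\begin{equation}\label{eq:values}
\tn{\tilde\gamma\tilde V^1-\gamma V^1-y_z}{\alpha/8}\le16b\varepsilon .
\end{equation}
For any two typical pairs $z,z'$, some state lies outside both exceptional sets in \eqref{eq:values}.
Hence $|y_z-y_{z'}|\le32b\varepsilon$, and so $\qn{y}{\alpha/16}\le32b\varepsilon$. Moreover,
$\tn{\ell^0}{\alpha/16}\le\varepsilon$, because $\beta\le\alpha/16$. Substituting
\[
u^1=\frac{\tilde\gamma\tilde V^1-\gamma V^1}{\tilde\gamma}+\frac{\gamma-\tilde\gamma}{\tilde\gamma}V^1
\]
into \eqref{eq:reward} and using the triangle inequality, we obtain
\begin{equation}\label{eq:master}
\qn{\tilde r-r-\frac{\gamma-\tilde\gamma}{\tilde\gamma}EV^1}{\alpha/4}
\le\varepsilon+32b\varepsilon+\frac{16b\varepsilon}{\tilde\gamma}\le\frac{50b\varepsilon}{\tilde\gamma}.
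\end{equation}
For $\tilde\gamma=\gamma$, this proves \eqref{eq:main-r} and completes the proof of
Theorem~\ref{thm:main}.

In the setting of Theorem~\ref{thm:discount}, Assumption~\ref{ass} holds conditionally on $P^0$. With
the roles exchanged, it also holds conditionally on $P^1$. So with probability at least
$1-2e^{-Z/C}$, we have \eqref{eq:main-g}, \eqref{eq:master}, and \eqref{eq:master} with $V^0$ in place of
$V^1$. The triangle inequality for the last two bounds gives
$|\tilde\gamma-\gamma|\qn{V^0-V^1}{\alpha/2}\le100b\varepsilon$. The reward bound follows from
\eqref{eq:master} and $\osc V^1\le D$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Define $f^k(q)=\gamma(\tilde\rho(\tilde V^k;q)-\rho(V^k;q))$, so that \eqref{eq:elim} and
\eqref{eq:reward} continue to hold. Set
\[
J=\lfloor D/\eta\rfloor+1,\qquad\kappa=\tfrac12\big(\alpha/(2J^2)\big)^b,\qquad\beta=\tau\kappa\alpha/12.
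\]

\emph{Step 1: Unobserved successors.} The expression $f^1(q_{z,x})-y_z$ contains four evaluations of a risk
measure. In each, subtract the minimum from the value vector, round the result down to multiples of
$\eta$, and replace the risk measure by its approximation from a fixed cover. Absorb the subtracted
constants into the term that depends only on $s$. This gives a function $F(z,x)-u(s)$ within $8\eta$ of
the original expression. Here $u\in\R^\Scal$, and $F$ belongs to a fixed set of at most
$\Ncal(\eta)^2J^{4n}$ functions.

Consider the tests $\ind\{|F(z,x)-u(s)|>10\eta\}$. Fix $F$ and $(x_z)_z$. As $u(s)$ increases, each of the
$m$ tests at state $s$ changes at most twice. Thus $\Pi\le\Ncal(\eta)^2J^{4n}(2m+1)^n$, and
Lemma~\ref{lem:dev} applies when $C\ge2/\beta^2$ is large enough. By \eqref{eq:elim} and
$\xi_\beta\le\eta$, the test for our two experts fires on at most $2\beta Z$ rewired pairs. Hence all but
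$\alpha Z/4$ pairs $z$ satisfy
\[
\Pr_x\big(|f^1(q_{z,x})-y_z|>18\eta\big)\le\kappa .
\]

\emph{Step 2: Values.} Fix such a pair, and suppose that more than $\alpha n/2$ states satisfy
$|\gamma u^1(s)-y_z|>20\eta$. By the pigeonhole principle, more than $\alpha n/(2J^2)$ of them form a set
$S^*$ on which $V^1$ and $\tilde V^1$ each vary by at most $\eta$. The set $(S^*)^b$ has density greater than
$\kappa$, so it contains a tuple $x$ with $|f^1(q_{z,x})-y_z|\le18\eta$. A risk measure lies between the
extreme payoffs, so $|f^1(q_{z,x})-\gamma u^1(x_1)|\le2\eta$. This contradicts $x_1\in S^*$. Therefore
$\tn{\gamma u^1-y_z}{\alpha/2}\le20\eta$.

\emph{Step 3: Rewards.} As in Appendix~\ref{app:main}, comparing two such pairs gives
$\qn{y}{\alpha/4}\le40\eta$. Since $\beta\le\alpha/4$, equation \eqref{eq:reward} yields
$\qn{\tilde r-r}{\alpha}\le\eta+40\eta+20\eta/\gamma\le61\eta/\gamma$. \qed

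\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}
Take $\tilde\theta=\hat\theta$. The KL divergence is at most the $\chi^2$ divergence, and an empirical
distribution on $m$ points has expected $\chi^2$ divergence $(m-1)/N$ from its mean. So
$\E\Lcal(\theta)\le2(m-1)/N$, and $\E[\Lcal(\hat\theta)+\Lcal(\theta)]\le4m/N$.

Let $H^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. Then $H$ is a metric and $H^2\le\KL$. For
$t,t'\ge e^{-D}/m$, we have $(\log t-\log t')^2\le4me^D(\sqrt t-\sqrt{t'})^2$. Using \eqref{eq:osc} and the
triangle inequality through $\hat\pi^k$, we get
\[
\frac1Z\sum_{k,z}\ell^k(z)^2\le\frac{4e^D}{n}\sum_{k,s}H^2\big(\tilde\pi^k(\cdot|s),\pi^k(\cdot|s)\big)
\le8e^D\big(\Lcal(\hat\theta)+\Lcal(\theta)\big).
\]
By Markov's inequality, $\beta\xi_\beta^2$ is at most the left-hand side. Hence
$\E\xi_\beta\le\sqrt{32e^Dm/(\beta N)}$. The claim follows from \eqref{eq:main-r},
Proposition~\ref{prop:approx} and $B\ge Z/(2C\log d)$. \qed

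\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We bound the risk by each term separately. Since $C$ is large, so is $Z$.

\emph{Step 1: A reference expert.} Fix $S_+\subset\Scal$ with $|S_+|=\lceil n/2\rceil$. Let
$r(s,a)=\ind\{s\in S_+\}$ and $g(t)=(t+t^2)/2$. We claim that, with probability at least $0.95$,
\begin{equation}\label{eq:gap2}
V^k(s)-V^k(s')\ge1/2\qquad\text{for }k=0,1,\ s\in S_+,\ s'\notin S_+.
\end{equation}
For $\gamma\le1/3$, this is \eqref{eq:gap}. Otherwise, let $v$ be the indicator of $S_+$ and $T^k$ the
Bellman operator under $P^k$. Then
\[
(T^kv-v)(s)=\log\sum_ae^{\gamma\rho_g(v;P^k_{s,a})},
\]
and the summands are independent and identically distributed in $[1,e]$. By Hoeffding's inequality and
a union bound, with probability at least $0.95$ we have $\osc(T^kv-v)=O(\sqrt{\log n/m})$ for both $k$.
By contraction, $\osc(V^k-v)\le\osc(T^kv-v)/(1-\gamma)$. This is at most $1/2$ when $m\ge C\log n$, which
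proves \eqref{eq:gap2}.

\emph{Step 2: Isolated lotteries.} Call $z$ \emph{split} if, in both environments, exactly one of its two
successors lies in $S_+$. Pairs are split independently, each with probability at least $(4/9)^2>0.19$.
By Hoeffding's inequality, at least $0.15Z$ pairs are split with probability at least $0.99$.

Let $\lambda=10^{-4}/Z$ and $Y^k_z=\min\{U^k_z,1-U^k_z\}$, which is uniform on $[0,1/2]$. Call $z$
\emph{isolated} if each of $Y^0_z$ and $Y^1_z$ is at distance at least $2\lambda$ from $0$, from $1/2$, and
from the other $2Z-1$ variables. A pair fails to be isolated with probability at most
$2(2Z+1)\cdot8\lambda\le0.005$. By Markov's inequality, at most $0.05Z$ pairs fail with probability at
least $0.9$.

So with probability at least $3/4$, \eqref{eq:gap2} holds and there is a set $F$ of $\lceil Z/10\rceil$
pairs that are both split and isolated. We fix such environments.

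\emph{Step 3: An indistinguishable expert.} For $z\in F$, let $c^k_z$ be the probability under $P^k$ of
the successor in $S_+$. Let $G^k_z\ge1/2$ be the difference in $V^k$ between the two successors. Define
$\psi(t)=\max\{0,1-t^2\}^2$ and
\[
\delta=\frac{\gamma\lambda^j}{16},\qquad
h(t)=\sum_{z\in F}\sum_{k=0}^1\frac{\delta}{\gamma G^k_z}\,\psi\Big(\frac{t-c^k_z}{\lambda}\Big),\qquad
\tilde g=g+h,\qquad\tilde r=r-\delta\ind_F .
\]
By isolation, the bumps do not overlap. Moreover, $h$ vanishes at $0$, at $1$, and at all points $U^k_z$
and $1-U^k_z$ other than the centers of the bumps.

The function $\psi$ is continuously differentiable, with $|\psi'|\le2$ and $|\psi''|\le8$ almost
everywhere. Each bump has height at most $\lambda^j/8$. Thus $|h'|\le1/4$ while $1/2\le g'\le3/2$, so
$\tilde g$ is a $2$-Lipschitz distortion. For $j=2$ we also have $|h''|\le1=g''$, so $\tilde g$ is convex.
Both $(r,\gamma,g)$ and $(\tilde r,\gamma,\tilde g)$ therefore belong to $\Theta_j$.

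By \eqref{eq:sorted}, for both $k$ and every $z$,
\[
\gamma\rho_{\tilde g}(V^k;P^k_z)=\gamma\rho_g(V^k;P^k_z)+\delta\ind\{z\in F\}.
\]
So the two experts have the same policies in both environments. Since $1/10\le|F|/Z\le1/2$ and
$2\alpha<1/10$, we have $\qn{\tilde r-r}{2\alpha}\ge\delta/2$. By the triangle inequality, every
estimator has expected error at least $\delta/4$ on one of the two experts. This is of order $(nm)^{-j}$.

\emph{Step 4: Sampling error.} Keep $g$ fixed. By Hoeffding's inequality, at most a fraction $2e^{-Z/8}$
of $\{\pm1\}^\Zcal$ has Hamming distance outside $[Z/4,3Z/4]$ from a given sign vector. Greedy selection
therefore gives at least $e^{Z/8}/2$ sign vectors whose pairwise distances lie in this range. Multiply
them by $\delta'=(1-\gamma)\sqrt{m/N}/8\le1$ to obtain rewards. The difference of two such rewards takes
the values $0$ and $\pm2\delta'$, each on at most $3Z/4$ pairs. They are therefore $\delta'$-separated in
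$\qn{\cdot}{2\alpha}$.

By \eqref{eq:osc}, each of these rewards has $\osc Q^k\le2\delta'/(1-\gamma)$. By Hoeffding's lemma, the KL
divergence from $\pi^k(\cdot|s)$ to the uniform distribution is at most $(\osc Q^k)^2/8$. If the reward is
drawn uniformly from this family, its mutual information with the $2nN$ observations is thus at most
$nN\delta'^2/(1-\gamma)^2=Z/64$. By Fano's inequality, every estimator has error at least $\delta'/2$ with
probability at least
\[
1-\frac{Z/64+\log2}{Z/8-\log2}\ge\frac12 .
\]
Its worst-case expected error is hence at least $\delta'/4$, which is of order $\sqrt{m/N}$. Taking the
larger of the two lower bounds completes the proof. \qed

\end{document}
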